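# Beacon-referenced Pursuit about the Line of Best Fit of a Distant Constellation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that steers by constant bearing (CB) pursuit of two fixed beacons in three dimensions can circle the line through them. This paper asks which line it circles when the beacons are not collinear. Suppose that the beacons share a CB parameter $a\in[-1,0)$ and have a unique least-squares line of best fit. Let $\mu$ be the control gain, $D$ the radius of the constellation, and $R=1/(\mu|a|)$. We prove that if $\mu D$ is small, then almost every trajectory converges to one of two exponentially stable periodic orbits. These run in opposite senses, within $O(D^2/R)$ of a circle of radius $R$ about the line of best fit. A memoryless law that measures only bearings therefore extracts the first principal axis of the beacon positions. The two stable orbits persist at high gain as long as $\eta=\mu D^3/R^2$ is small. Both smallness thresholds depend only on the shape and weights of the constellation. If the principal variances are distinct and a certain third moment is nonzero, the condition on $\eta$ is sharp: as $D/R\to0$, a trajectory can follow the circle with vanishing relative error if and only if $\eta\to0$.

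## 1 Introduction

The direction to an object is often easier to sense than its distance, and both animals and robots use it to steer. A raptor that holds its prey at a fixed viewing angle approaches along a spiral (Tucker, 2000). This constant bearing (CB) strategy was developed into a feedback law for three-dimensional collectives by Galloway et al. (2010). Galloway & Dey (2015; 2018a) added attention to a fixed beacon and studied the existence and local stability of the resulting planar circling motions. They later carried the idea to three dimensions (Galloway & Dey, 2018b; 2019). The last of these papers introduces a law that needs only bearings, and shows that one agent referencing two beacons has a circling equilibrium about the line joining them. It notes that the law makes sense for any number of targets, and leaves both that extension and the question of stability open.

Other bearing-only schemes for several targets single out a *point*. Deghat et al. (2015) estimate a virtual center of the group and circumnavigate it. Trinh et al. (2015) and Cheah et al. (2026) steer to the Fermat–Weber point. An orbit in space also has an *axis*. With one beacon the axis is set by the initial state, and with two it is set by symmetry. Three beacons in general position offer no axis of symmetry. Does the agent still choose an axis, and if so, which one? We have not found this question in the literature.

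Here we show that the agent chooses the line of closest fit of Pearson (1901), which minimizes the weighted sum of squared distances to the beacons. We assume that this line is unique and that the beacons share a negative CB parameter. With $\mu$, $D$ and $R$ as in the abstract, and thresholds depending on the shape and weights of the constellation, the results are as follows.

- If $\eta=\mu D^3/R^2$ is small, two exponentially stable periodic orbits lie within $O\big((1+\mu D)D^2/R\big)$ of the circle of radius $R$ that has this line as its axis and the centroid as its center (Proposition 5.1).
- If $\mu D$ is small, these two orbits attract almost every initial state in $\mathbb R^3\times S^2$ (Proposition 5.2).
- If the principal variances are distinct and the mixed third moment is nonzero, the condition on $\eta$ cannot be weakened. At high gain the two orbits slide in opposite directions along the axis, according to the handedness of the constellation (Proposition 6.1).

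The underlying mechanism is that the normal to the orbital plane follows, to leading order, a version of the learning rule of Oja (1982). The proofs use two standard devices: Lyapunov functions made strict by a small cross term (see Malisoff & Mazenc, 2009), and quadratic forms evaluated on differences of solutions (as in Smith, 1986). Most of the work goes into making the estimates uniform in the gain, because ordinary averaging does not reach the sharp range.

Section 2 states the model. Section 3 treats collinear beacons, where an exact argument works at every gain. Section 4 introduces shape variables for a general constellation. Section 5 proves the convergence results, and Section 6 proves sharpness.

## 2 Modeling the Agent and Its Steering

### 2.1 The Agent as a Self-Steering Particle

The agent has position $\mathbf r\in\mathbb R^3$ and unit velocity $\mathbf x\in S^2$. Its controls are the two components of $\dot{\mathbf x}$ in a natural Frenet frame (Justh & Krishnaprasad, 2005). The closed loop below does not involve the normal vectors of that frame, so the state is $(\mathbf r,\mathbf x)$. "Almost every" refers to volume on $\mathbb R^3\times S^2$.

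Beacons are fixed at $\mathbf b_1,\dots,\mathbf b_N$, and we write
$$\rho_j=|\mathbf r-\mathbf b_j|,\qquad \mathbf e_j=(\mathbf r-\mathbf b_j)/\rho_j .$$
A trajectory ends if it hits a beacon.

### 2.2 CB Pursuit with Reference to $N$ Beacons

Fix a gain $\mu>0$, attention weights $\lambda_j>0$ with sum $1$, and CB parameters $a_j\in[-1,1]$. The law of Galloway & Dey (2019) gives
$$\dot{\mathbf r}=\mathbf x,\qquad \dot{\mathbf x}=-\mu\sum_j\lambda_j(\mathbf x\cdot\mathbf e_j-a_j)\big(\mathbf e_j-(\mathbf x\cdot\mathbf e_j)\mathbf x\big).\tag{1}$$

**Remark:** With equal weights and equal CB parameters, the agent does not need to tell the beacons apart.

## 3 Configuration I: Beacons on a Line

Suppose that the beacons lie on the axis spanned by a unit vector $\hat{\mathbf z}$ and do not all coincide, and that $\sum_j\lambda_ja_j<0$. Let $\varrho$ be the distance from the axis, and let $L=(\mathbf r\times\mathbf x)\cdot\hat{\mathbf z}$.

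Since $(\mathbf r\times\mathbf e_j)\cdot\hat{\mathbf z}=0$ and $\mathbf x\cdot\mathbf e_j=\dot\rho_j$, equation (1) gives $\dot L=\mu L\sum_j\lambda_j(\dot\rho_j-a_j)\dot\rho_j$. Hence, when $L\neq0$,
$$\frac{d}{dt}\Big(\log|L|+\mu\sum_j\lambda_ja_j\rho_j\Big)=\mu\sum_j\lambda_j\dot\rho_j^2\ge0.\tag{2}$$
The quantity in parentheses is at most $\Psi=\log\varrho+\mu\sum_j\lambda_ja_j\rho_j$, which tends to $-\infty$ at the axis and at infinity. Its superlevel sets are therefore compact and avoid the beacons. By LaSalle's principle, limit sets consist of motions with all ranges constant, that is, circles about the axis. Such a circle solves (1) exactly when $\nabla\Psi=0$ on it.

**Proposition 3.1.** *In this setting, suppose that either $N=2$ or all $a_j\le0$. Then, for every $\mu>0$, exactly one circle about the axis is a trajectory. It is orbitally asymptotically stable in each sense of travel, and every trajectory with $L(0)\ne0$ converges to it.*

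*Proof.* If all $a_j\le0$, then $\Psi$ is strictly concave on a half-plane bounded by the axis. If $N=2$ and the beacons are a distance $d$ apart, Heron's formula gives
$$4d^2\varrho^2=\big((\rho_1+\rho_2)^2-d^2\big)\big(d^2-(\rho_1-\rho_2)^2\big),$$
so $\Psi$ is strictly concave in $(\rho_1,\rho_2)$. In both cases the maximum of $\Psi$ is its only critical point in the half-plane, which proves convergence. The quantity in (2) attains its maximum exactly on the two corresponding oriented circles, which proves stability. ∎

For $N=2$ this circle is the equilibrium found by Galloway & Dey (2019, Proposition 3.1).

## 4 Shape Variables for a Distant Constellation

For the rest of the paper we make two assumptions.

- **(A1)** All beacons have the same CB parameter $a\in[-1,0)$.
- **(A2)** We have $\mathbf b_j=D\boldsymbol\beta_j$, with the origin and $D$ chosen so that $\sum_j\lambda_j\boldsymbol\beta_j=0$ and $\max_j|\boldsymbol\beta_j|=1$. The covariance $\Sigma=\sum_j\lambda_j\boldsymbol\beta_j\boldsymbol\beta_j^{T}$ has eigenvalues $\sigma_1>\sigma_2\ge\sigma_3$.

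Let $\mathbf w_1,\mathbf w_2,\mathbf w_3$ be a corresponding right-handed orthonormal eigenbasis. The line of best fit is $\mathbb R\mathbf w_1$. The *shape* $(\lambda_j,\boldsymbol\beta_j)_j$ is fixed throughout. Positive constants $c,C$ may depend on it, but never on $\mu$, $a$ or $D$.

Set
$$R=\frac1{\mu|a|},\quad k=\frac1{|a|}\ge1,\quad \varepsilon=\frac DR,\quad \delta=k\varepsilon^2,\quad \eta=k\varepsilon^3=\frac{\mu D^3}{R^2},\quad \zeta=\varepsilon+\eta.\tag{3}$$
Then $\mu D=k\varepsilon$. If $\eta$ is small, so are $\varepsilon$ and $\zeta$, but $\delta$ can have any size.

We take $R$ as the unit of length and time, which places the beacons at $\varepsilon\boldsymbol\beta_j$. The two oriented circles of interest are
$$\mathcal C_\pm=\{|\mathbf r|=1,\ \mathbf r\cdot\mathbf w_1=0,\ \mathbf x=\pm\mathbf w_1\times\mathbf r\}.$$
Define the mean range, the mean bearing and the bearing covariance by
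$$V=\sum_j\lambda_j\rho_j,\qquad \mathbf g=\sum_j\lambda_j\mathbf e_j,\qquad B=\sum_j\lambda_j(\mathbf e_j-\mathbf g)(\mathbf e_j-\mathbf g)^T .$$
Put $p=\mathbf g\cdot\mathbf x$ and $\omega=kp$. Then (1) becomes
$$\dot{\mathbf x}=\mathbf F-(\mathbf F\cdot\mathbf x)\mathbf x,\qquad \mathbf F=-\sum_j\lambda_j(1+k\,\mathbf x\cdot\mathbf e_j)\mathbf e_j=-(1+\omega)\mathbf g-kB\mathbf x.\tag{4}$$

On $\mathcal U=\{\mathbf r\times\mathbf x\neq0\}$ we introduce an orthonormal frame $(\mathbf q,\mathbf m,\mathbf n)$ by
$$\mathbf r=\rho\mathbf q,\qquad \mathbf x=\bar x\mathbf q+s\mathbf m,\qquad \mathbf n=\mathbf q\times\mathbf m,$$
where $\rho=|\mathbf r|$ and $s=\sqrt{1-\bar x^2}$. Thus $\mathbf n$ is normal to the instantaneous orbital plane. We also write
$$H=\mathbf n^T\Sigma\mathbf n,\quad u=\mathbf n^T\Sigma\mathbf m,\quad v=\mathbf n^T\Sigma\mathbf q,\quad T=\sum_j\lambda_j(\boldsymbol\beta_j\cdot\mathbf q)(\boldsymbol\beta_j\cdot\mathbf m)(\boldsymbol\beta_j\cdot\mathbf n).$$

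Fix a compact subset of $\mathcal U$ and let $\varepsilon$ be small. The symbol $\mathcal O(\cdot)$ denotes a function of the state that obeys the indicated bound there, together with its first derivatives. We have $V=\rho+\mathcal O(\varepsilon^2)$ and $p=\bar x+\mathcal O(\varepsilon^2)$, so $V$, $\omega$ and the frame serve as coordinates. Because $k\ge1$, the $\mathcal O$ bounds remain valid in these coordinates.

Appendix A.1 shows that, for all $k\geq1$,
$$\dot V=p,\qquad \dot p=(1-p^2)\Big(\frac{1+\xi_1}{V}-1-(1+\xi_2)\omega\Big),\tag{5}$$
with $\xi_1=\mathcal O(\varepsilon^2+\eta)$ and $\xi_2=\mathcal O(\varepsilon^2)$. Let a prime denote $d/d\theta$, where $d\theta=s\,dt/\rho$. The frame obeys
$$\mathbf q'=\mathbf m,\qquad \mathbf m'=-\mathbf q+\kappa\mathbf n,\qquad \mathbf n'=-\kappa\mathbf m,\tag{6}$$
$$\kappa=-\frac{\delta u}{\rho s}+\frac{\varepsilon^2(1+\omega)v}{\rho s^2}-\frac{2\eta T}{\rho^2s}-\frac{\varepsilon^3\,\tilde{\mathbf g}(\mathbf q)\cdot\mathbf n}{\rho^2s^2}+\omega\,\mathcal O(\varepsilon^3)+\mathcal O(\varepsilon\eta),\tag{7}$$
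where $\tilde{\mathbf g}$ is a smooth even function determined by the shape.

**Remark:** The term $-kB\mathbf x$ in (4) turns the agent toward the direction in which the constellation looks narrowest. It produces the first term of (7), which at $\rho=s=1$ gives $\mathbf n'=\delta\,\mathbf m\mathbf m^T\Sigma\mathbf n$. The average over $\mathbf m\perp\mathbf n$ is $\frac\delta2(I-\mathbf n\mathbf n^T)\Sigma\mathbf n$, the vector field of Oja (1982). The proofs below do not rely on this approximation.

Three lemmas will be needed. The first controls the range, using
$$E=-\tfrac12\log(1-p^2)+V-1-\log V .$$

**Lemma 4.1.** *For each $m_0\in(0,1]$ there is a constant $C$ with the following property. Let $V\ge m_0/k$ and $|p|<1$ solve (5), where $\omega=kp$ and $\xi_1,\xi_2$ are any continuous functions with $|\xi_1|\le\bar\xi$ and $|\xi_2|\le\frac12$. Suppose $0<\bar\xi\le1/C$. Then $E(t)\le\max(3E(0),C\bar\xi^2)$. If these hypotheses hold for all $t\geq0$, then $|V-1|+|\omega|\le C\bar\xi$ for all large $t$, and for all $t\ge0$ when $E(0)=0$.*

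*Proof.* This is given in Appendix A.2. ∎

For small $\varepsilon$, each sublevel set of $E$ lies in a fixed compact subset of $\mathcal U$. So if $\mathcal K\subset\mathcal U$ is compact and $\eta$ is small depending on $\mathcal K$, trajectories from $\mathcal K$ never leave a fixed compact subset of $\mathcal U$. They eventually satisfy
$$|V-1|+|\omega|\le C(\varepsilon^2+\eta).\tag{8}$$
Applying the lemma again once $E\le1$ makes this $C$ independent of $\mathcal K$. Since $\varepsilon^3\le\eta$, equations (7) and (8) give, for a constant $M$,
$$\kappa=-\tilde\delta u+\varepsilon^2v+\kappa_1,\qquad M^{-1}\le\tilde\delta/\delta\le M,\qquad|\kappa_1|\le M\eta.\tag{9}$$

The second lemma controls the orbital plane.

**Lemma 4.2.** *Suppose that (6) and (9) hold for all $\theta\ge0$, and fix $h_0>0$. For small $\eta$ the following hold, with the threshold and $C$ depending also on $M$ and $h_0$.*

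*(a) If $H(0)\ge\sigma_2+h_0$, then $\mathbf n$ eventually stays within $C\zeta$ of $\mathbf w_1$ or of $-\mathbf w_1$. If $\mathbf n(0)=\pm\mathbf w_1$, this holds from the start.*

*(b) If $\delta\le1$, then $\mathbf n$ eventually stays within $C\zeta$ of the set $\mathcal E$ of unit eigenvectors of $\Sigma$.*

*Proof.* Put $\hat\delta=\min(\delta,1/\delta)$. From (3),
$$\varepsilon^2\le\hat\delta,\qquad \delta\hat\delta\le1,\qquad \varepsilon^2\delta\le\eta\le(\delta\hat\delta)^{1/2}\zeta .$$
From (6),
$$H'=-2\kappa u,\qquad u'=-v+O(|\kappa|),\qquad v'=u+O(|\kappa|),$$
and (9) gives $|\kappa|\le C(\delta|u|+\zeta)$. For a small constant $\gamma>0$, define
$$W=H+\varepsilon^2v^2-\gamma\hat\delta uv .$$
The terms $\pm2\varepsilon^2uv$ cancel in $W'$, leaving
$$W'\ge\Big(\frac2M-C\gamma\Big)\delta u^2+\gamma\hat\delta v^2-C\gamma\delta\hat\delta|uv|-C\eta|u|-C\hat\delta\zeta(|u|+|v|).$$
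In terms of $U_1=\delta^{1/2}|u|$ and $U_2=\hat\delta^{1/2}|v|$, the right side is at least
$$U_1^2/M+\gamma U_2^2-C\gamma U_1U_2-C\hat\delta^{1/2}\zeta(U_1+U_2).$$
The quadratic part is positive definite for small $\gamma$. Hence
$$W'\ge\hat\delta\big(c(u^2+v^2)-C\zeta^2\big).\tag{10}$$

Now $u^2+v^2=|\Sigma\mathbf n-H\mathbf n|^2$ is comparable to $\operatorname{dist}(\mathbf n,\mathcal E)^2$. So $W'\ge\hat\delta\zeta^2$ unless $W$ lies in one of the intervals $[\sigma_i-C\zeta^2,\sigma_i+C\zeta^2]$. Since $W$ is bounded, it eventually remains in one of these intervals, and it cannot descend to a lower one.

For (a), take $\gamma$ and $\varepsilon$ so small that $|W-H|\le h_0/2$ and $\sigma_1-W\ge c\operatorname{dist}(\mathbf n,\{\pm\mathbf w_1\})^2$. Then $W$ ends in the top interval, which gives the claim. If $\mathbf n(0)=\pm\mathbf w_1$, it is in that interval throughout.

For (b), we have $|\mathbf n'|\le C\delta(\operatorname{dist}(\mathbf n,\mathcal E)+\zeta)$. Suppose that the distance equals $d\ge\zeta$ at a late time. It then exceeds $d/2$ on an interval of length $c/\delta$, over which $W$ gains at least $cd^2-C\zeta^2$. This gain is at most $C\zeta^2$, so $d\le C\zeta$. ∎

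The third lemma handles a damped oscillator uniformly in its stiffness.

**Lemma 4.3.** *Let $K\ge K_0>0$, and let $m_1(\phi),m_2(\phi)$ take values in a fixed compact subset of $(0,\infty)$. For the system*
$$\frac{dy_1}{d\phi}=K^{-1}(m_1y_2+d_1),\qquad \frac{dy_2}{d\phi}=K(-m_1y_1-m_2y_2+d_2),\tag{11}$$
*there is a positive definite quadratic form $P(y)$ with $dP/d\phi\le-c|y|^2+C|y||d|$. Here $c$ and $C$ are independent of $K$.*

*Proof.* Take $P=Ky_1^2+K^{-1}(y_2^2+\gamma y_1y_2)$. Its derivative is
$$-\gamma m_1y_1^2-\gamma m_2y_1y_2-(2m_2-\gamma m_1K^{-2})y_2^2+O(|y||d|),$$
and a small $\gamma>0$, independent of $K$, gives both claims. ∎

## 5 Configuration II: A Distant Constellation with a Unique Line of Best Fit

Lemma 4.2 brings $\mathbf n$ close to an eigenvector $\mathbf n_0$. We now determine what happens there.

Let $\phi$ be the longitude of $\mathbf q$ about $\mathbf n_0$. Let $\mathbf q_0(\phi)$ be the point of the equator at that longitude, and put $\mathbf m_0=\mathbf n_0\times\mathbf q_0$. Since $\phi'=1+O(|\mathbf n-\mathbf n_0|^2)$, we may use $\phi$ as time. The state is $\mathbf y=(V-1,\omega,y_3,y_4)$, where $y_3,y_4$ describe the tilt of the plane and are chosen below.

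We call a function $d(\phi,\mathbf y)$ a *remainder* if it is $2\pi$-periodic in $\phi$ and, for all small $\alpha$, its Lipschitz constant in $\mathbf y$ on the ball $|\mathbf y|\le\alpha$ is at most $C(\alpha+\zeta)$. The factor $dt/d\phi=1+O(|\mathbf y|+\varepsilon^2)$ has bounded derivatives, so (5) becomes
$$\frac{dV}{d\phi}=k^{-1}(\omega+d_1),\qquad\frac{d\omega}{d\phi}=k\big(-(V-1)-\omega+d_2\big)\tag{12}$$
with remainders $d_1,d_2$. Let $P$ be the form that Lemma 4.3 assigns to (12).

### 5.1 Case 1 for configuration II: $\delta\le\delta_0$

Here $\delta_0\le1$ is a small constant, to be fixed shortly. Suppose that the eigenvalue $\sigma_i$ of $\mathbf n_0$ is simple, so that $S=\Sigma-\sigma_iI$ is invertible on $\mathbf n_0^\perp$. Take $(y_3,y_4)=\boldsymbol\nu$, the projection of $\mathbf n$ onto $\mathbf n_0^\perp$.

The linear parts of $u$ and $v$ are $u_0=\mathbf m_0^TS\boldsymbol\nu$ and $v_0=\mathbf q_0^TS\boldsymbol\nu$. By (6) and (7),
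$$\frac{d\boldsymbol\nu}{d\phi}=\delta\big((u_0-v_0/k)\,\mathbf m_0+\mathbf d_3\big)\tag{13}$$
with a remainder $\mathbf d_3$. The quadratic form
$$Q=\delta^{-1}\boldsymbol\nu^TS\boldsymbol\nu+v_0^2/k-u_0v_0$$
therefore satisfies
$$dQ/d\phi=u_0^2+v_0^2+O(\delta|\boldsymbol\nu|^2+|\boldsymbol\nu||\mathbf d_3|),$$
where $u_0^2+v_0^2=|S\boldsymbol\nu|^2$.

The difference $\Delta$ of two solutions in the ball $|\mathbf y|\le\alpha$ obeys the same linear equations, with inputs of size at most $C(\alpha+\zeta)|\Delta|$. We can thus fix $\alpha$ and $\delta_0$ so that, for small $\eta$,
$$\frac d{d\phi}(Q-P)(\Delta)\ge c|\Delta|^2.\tag{14}$$

**• Suppose that $i\neq1$.** If $(Q-P)(\Delta)$ is ever positive, (14) makes it grow without bound. This is impossible for two solutions that remain in the ball. For small $\delta_0$, the form $Q-P$ is positive in the direction $\Delta=(0,0,\mathbf w_1)$. So, at each $\phi$, every line in this direction contains at most one state whose solution remains in the ball. These states form a closed set, which is null by Fubini's theorem. Its preimages under the flow at integer times are also null. Appendix A.3 gives the same conclusion near the circle of eigenvectors that occurs when $\sigma_2=\sigma_3$.

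**• Suppose that $\mathbf n_0=\pm\mathbf w_1$.** Now $P-Q$ is positive definite for small $\delta_0$. By (14), any two solutions that remain in the ball approach each other exponentially.

Lemmas 4.1 and 4.2 show that the solution starting at $\mathbf y=0$ satisfies (8) and $|\mathbf y|\le C\zeta$ forever. Comparing it with its own shift by $2\pi$ shows that it converges to a $2\pi$-periodic solution $\Gamma_\pm$. This solution lies in the interior of the ball, so it is exponentially stable. It attracts every solution that remains in the ball.

The bound $|\boldsymbol\nu|\le C\zeta\le C\varepsilon$ on $\Gamma_\pm$ can be improved. By (7), along this orbit
$$\mathbf d_3=\varepsilon\big(2T_0+k^{-1}\tilde{\mathbf g}(\mathbf q_0)\cdot\mathbf n_0\big)\mathbf m_0+O(\varepsilon^2),$$
where $T_0$ is $T$ evaluated at $(\mathbf q_0,\mathbf m_0,\mathbf n_0)$. The leading term changes sign under $\phi\mapsto\phi+\pi$, so it has mean zero. Also, $\boldsymbol\nu$ varies by $O(\delta\varepsilon)=O(\eta)$ over a period. Integrating (13) over a period gives
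$$S\boldsymbol\nu-k^{-1}\mathbf n_0\times S\boldsymbol\nu=O(\varepsilon^2+\eta).$$
The two terms on the left are orthogonal, so $\boldsymbol\nu=O(\varepsilon^2+\eta)$.

### 5.2 Case 2 for configuration II: $\delta\ge\delta_0$

The plane may now turn quickly, so we use coordinates adapted to $H$. We treat $\mathbf n_0=\mathbf w_1$, with $\phi$ measured from $\mathbf w_2$. The opposite sense follows by using the basis $(-\mathbf w_1,\mathbf w_2,-\mathbf w_3)$. Write $\sigma_{1i}=\sigma_1-\sigma_i$.

For $\mathbf q$ near the equator, the quadratic form $\sigma_1I-\Sigma$ restricted to $\mathbf q^\perp$ has eigenvalues $\Lambda_0<\Lambda_1$. Their product is
$$\mathbf q^T\operatorname{adj}(\sigma_1I-\Sigma)\,\mathbf q=\sigma_{12}\sigma_{13}(\mathbf q\cdot\mathbf w_1)^2 .$$
Let $\mathbf n_*$ be the unit eigenvector for $\Lambda_0$ near $\mathbf w_1$, and put $\mathbf m_*=\mathbf n_*\times\mathbf q$. Write $\mathbf m=\cos\chi\,\mathbf m_*+\sin\chi\,\mathbf n_*$, and define
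$$G=\Lambda_1-\Lambda_0,\qquad Z=\sqrt{\sigma_{12}\sigma_{13}/\Lambda_1}\;\mathbf q\cdot\mathbf w_1,\qquad Y=\sqrt G\sin\chi .$$
Then $(\phi,Z,Y)$ are smooth coordinates for frames with $\mathbf n$ near $\mathbf w_1$. (The level curves of $Z$ are the classical confocal spherical conics.) Since $Z^2=\Lambda_0$, we have
$$\sigma_1-H=Z^2+Y^2,\qquad u=Y\sqrt{G-Y^2}.$$

When $\kappa=0$, the flow (6) conserves $H$, so $ZZ'+YY'=0$. Setting $Y=0$ gives $\nabla Z\cdot\mathbf m_*=0$. Hence $Z'=\Omega Y$ with $\Omega=\nabla Z\cdot\mathbf n_*/\sqrt G$, and then $Y'=-\Omega Z$. A nonzero $\kappa$ only adds $\kappa$ to $\chi'$.

With $X=\delta Y$, and using $\varepsilon\le\eta/\delta_0$ in (7), we obtain
$$Z'=\delta^{-1}\Omega X,\qquad X'=\delta\Big(-\Omega Z-\frac{G-Y^2}{\rho s}X+\eta f\Big),\tag{15}$$
$$f=-\frac{2T\sqrt{G-Y^2}}{\rho^2s}+\mathcal O(\varepsilon)+\omega\,\mathcal O(\varepsilon/\delta).$$
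On the equator, $G$ and $\Omega$ take the positive values
$$G_0(\phi)=\sigma_{12}\sin^2\phi+\sigma_{13}\cos^2\phi,\qquad\Omega_0(\phi)=\sqrt{\sigma_{12}\sigma_{13}}\,/\,G_0(\phi).\tag{16}$$

Take $(y_3,y_4)=(Z,X)$. Then (15) reads
$$\frac{dZ}{d\phi}=\delta^{-1}(\Omega_0X+d_3),\qquad\frac{dX}{d\phi}=\delta(-\Omega_0Z-G_0X+d_4)\tag{17}$$
with remainders $d_3,d_4$. Lemma 4.3 assigns a form $\tilde P$ to (17). For a suitable fixed $\alpha$ and small $\eta$, differences of solutions in the ball satisfy
$$\frac d{d\phi}(P+\tilde P)(\Delta)\le-c|\Delta|^2 .$$

If (8) holds and $|\mathbf n-\mathbf w_1|\le C\zeta$, then the second equation in (15) gives $|X|\le C\zeta$ eventually, and from the start if $X(0)=0$. As in Case 1, we obtain an exponentially stable periodic orbit $\Gamma_+$ that attracts all such trajectories. On it, $|\mathbf y|\le C\zeta\le C\eta$.

It remains to follow a trajectory from a compact set $\mathcal K\subset\mathcal U$ on which $H>\sigma_2$. In this paragraph constants depend on $\mathcal K$. By (5), $|\omega(t)|\le ke^{-ckt}+C$, so $\omega$ is bounded after time $(\log k)/(ck)$. Since $|\kappa|\le C\delta$ and $k\le\varepsilon^{-3}$, the normal $\mathbf n$ moves by only $O(\varepsilon^2\log(1/\varepsilon))$ during that time. Afterwards (9) holds, because $\omega$ is bounded and $\varepsilon^2\le C\eta$. Lemma 4.2(a) then applies, and the trajectory converges to $\Gamma_+$ or $\Gamma_-$.

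We collect the two cases.

**Proposition 5.1.** *Assume (A1) and (A2). There are $\eta_0,\delta_0,C>0$, depending only on the shape, such that the following hold for $\eta\le\eta_0$.*

*(a) The system has two exponentially orbitally stable periodic orbits $\Gamma_\pm$. Each winds once about the line of best fit and lies within $C(\varepsilon^2+\eta)$ of $\mathcal C_\pm$. In the original units, its distance from the circle is at most $C(1+\mu D)D^2/R$.*

*(b) For each compact $\mathcal K\subset\mathcal U$ there is $\eta_{\mathcal K}>0$ with the following property. Suppose that $\eta\le\eta_{\mathcal K}$, and that either $\delta\le\delta_0$ or $H>\sigma_2$ on $\mathcal K$. Then almost every trajectory starting in $\mathcal K$ converges to $\Gamma_+$ or $\Gamma_-$.*

*Proof.* Part (a), and part (b) for $\delta>\delta_0$, were established above. If $\delta\le\delta_0$, then (8) and Lemma 4.2(b) eventually confine each trajectory from $\mathcal K$ to one of the neighborhoods studied in Section 5.1 and Appendix A.3. Those confined near $\pm\mathbf w_1$ converge to $\Gamma_\pm$, and the others form a null set. ∎

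### 5.3 The low-gain case for configuration II

When $\mu D$ is small we can also account for agents that start among the beacons or arbitrarily far from them.

**Proposition 5.2.** *Assume (A2). There is $\mu_0>0$, depending only on the shape, such that if $\mu D\le\mu_0$, then for every common CB parameter $a\in[-1,0)$, almost every initial state in $\mathbb R^3\times S^2$ gives a trajectory that avoids the beacons and converges to $\Gamma_+$ or $\Gamma_-$.*

*Proof.* Write $\bar\mu=\mu D=k\varepsilon$, so that $\delta\le\bar\mu^2$ and $\eta\le\bar\mu^3$. By Proposition 5.1(b), it suffices to show that almost every trajectory eventually stays in $\mathcal K=\{|\rho-1|\le\frac12,\ |\bar x|\le\frac12\}$.

*Collisions.* The divergence of the vector field on $\mathbb R^3\times S^2$ is
$$\sum_j\lambda_j\Big(k\big(3(\mathbf x\cdot\mathbf e_j)^2-1\big)+2\,\mathbf x\cdot\mathbf e_j\Big),\tag{18}$$
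which is bounded. A trajectory that hits a beacon by time $t_1$ is within distance $t_0$ of it at some earlier multiple of $t_0$. For fixed $t_1$ and $k$, the corresponding initial states therefore have volume $O(t_0^{-1}t_0^3)$. Letting $t_0\to0$ shows that they form a null set.

*Leaving the constellation.* Let $\mathbf F_0=-(1+k\bar x)\mathbf q$. The first-order term of $\mathbf F-\mathbf F_0$ in $\varepsilon/\rho$ vanishes by (A2), and both vectors have norm at most $2k$. So $|\mathbf F-\mathbf F_0|\le Ck\min(1,\varepsilon^2/\rho^2)$, which implies
$$\rho|\mathbf F-\mathbf F_0|\le C\min\big(\bar\mu,\ \bar\mu^2/(k\rho)\big).\tag{19}$$
Put $z=k(\rho+\mathbf r\cdot\mathbf x)=k\rho(1+\bar x)$. Since $1+k\bar x\le k(1+\bar x)$,
$$\frac d{dt}(\mathbf r\cdot\mathbf x)\ge1-s^2z-\rho|\mathbf F-\mathbf F_0| .$$
This is at least $\frac12$ while $z\le\frac14$. As $z\ge k\,\mathbf r\cdot\mathbf x$, the value of $z$ exceeds $\frac14$ in finite time. At $z=\frac14$,
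$$\frac{\dot z}k\ge\frac{1+\bar x}2-\frac{C\bar\mu^2}{k\rho}=\frac{1/8-C\bar\mu^2}{k\rho}>0 .$$
Thus from some time on $z\ge\frac14$, and hence $k\rho\ge\frac18$.

*Turning back.* In this region let $\ell=k|\mathbf r\times\mathbf x|=k\rho s$. Then $\ell^2=k\rho z(1-\bar x)\ge(1-\bar x)/32$, so $\ell\le\frac1{12}$ forces $\bar x>\frac34$. At $\ell=\frac1{12}$,
$$\dot\ell\ge\bar x(1+k\bar x)\ell-k\rho|\mathbf F-\mathbf F_0|\ge k(\ell/2-C\bar\mu)>0 .$$
So either $\ell\ge\frac1{12}$ from some time on, or $\bar x\ge\frac34$ from some time on.

The second alternative occurs only on a null set. Indeed, on $\{z\ge\frac14,\ \bar x\ge\frac34\}$ we have $\varepsilon/\rho\le8\bar\mu$. Hence every $\mathbf x\cdot\mathbf e_j\ge\frac23$, and (18) is at least $1$. A bounded set of states that remain in this region has its volume multiplied by at least $e^t$ in time $t$. At unit speed, its image lies in a set of volume $O(t^3)$. Its volume must therefore be zero.

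*Reaching $\mathcal K$.* In the first alternative, the pair $(\rho,\bar x)$ satisfies (5) in place of $(V,p)$, with $\xi_2=0$ and
$$|\xi_1|\le\rho|\mathbf F-\mathbf F_0|/s\le C\bar\mu^2/\ell\le12C\bar\mu^2 .$$
Lemma 4.1 with $m_0=\frac18$ shows that the trajectory eventually stays in $\mathcal K$. ∎

**Remark:** In the setting of Proposition 5.2, almost every trajectory eventually has its orbital normal within $O(D^2/R^2)$ of $\pm\mathbf w_1$. For three equally weighted beacons, (A2) holds for every triangle that is not equilateral.

## 6 Configuration III: A Handed Constellation at High Gain

We now show that $\eta$ is the correct small parameter. Assume in addition that $\sigma_2>\sigma_3$ and
$$\tau=\sum_j\lambda_j(\boldsymbol\beta_j\cdot\mathbf w_1)(\boldsymbol\beta_j\cdot\mathbf w_2)(\boldsymbol\beta_j\cdot\mathbf w_3)\ne0 .$$
This mixed third moment is the same for every right-handed eigenbasis, and it changes sign when the constellation is reflected. Four equally weighted beacons at alternate corners of a box with three different side lengths satisfy both conditions.

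Let $\delta\ge1$ and let $\varepsilon$ be small, with no restriction on $\eta$. Consider a trajectory that stays within a small distance $\alpha\le C\eta$ of $\mathcal C_+$. Equation (5) gives $|\omega|\le C(1+\eta)$ eventually. Equations (15) and (17) remain valid, with
$$f=f_0+O(\alpha+\varepsilon),\qquad f_0=-2\sqrt{G_0}\,T_0,\qquad T_0=\tau\cos2\phi+\tau_1\sin2\phi,$$
where $\tau_1$ is a constant. By (15), eventually $|X|\le C\eta$. Therefore $d_3=O(\alpha\eta)$ and $d_4=\eta f_0+O((\alpha+\varepsilon)\eta)$. Eliminating the leading terms in $X$ from (17) gives
$$\frac d{d\phi}\Big(\delta Z+\frac{\Omega_0X}{\delta G_0}\Big)=\frac{\Omega_0}{G_0}(\eta f_0-\Omega_0Z)+O\big(\eta(\alpha+\varepsilon+\delta^{-1})\big).\tag{20}$$

The term containing $\tau_1$ is odd in $\phi$ and has mean zero. The effect of $\tau$ is measured by
$$\Theta=-\frac{2\int_0^{2\pi}G_0^{-3/2}\cos2\phi\,d\phi}{\sigma_{12}\sigma_{13}\int_0^{2\pi}G_0^{-3}\,d\phi}.$$
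Since $\sigma_{13}>\sigma_{12}$, the function $G_0$ increases strictly with $\cos2\phi$. Hence $\Theta>0$.

**Proposition 6.1.** *Assume (A1), (A2), $\sigma_2>\sigma_3$ and $\tau\ne0$.*

*(a) If $\delta\ge1$ and $\eta$ is small, then along $\Gamma_\pm$*
$$\mathbf q\cdot\mathbf w_1=\pm\eta\Big(\Theta\tau\sqrt{G_0(\phi)}+O(\eta+\delta^{-1})\Big).$$

*(b) There is $c_1>0$, depending only on the shape, such that if $\varepsilon\le c_1$ and $\delta\ge1/c_1$, then no trajectory stays forever within $c_1\min(\eta,1)$ of $\mathcal C_+$ or of $\mathcal C_-$.*

*(c) Consider any sequence of parameters with $D/R\to0$. There are trajectories whose distance from $\mathcal C_\pm$ tends to zero along the sequence, uniformly for $t\ge0$, if and only if $\mu D^3/R^2\to0$.*

*Proof.* It suffices to treat $\mathcal C_+$, since the basis $(-\mathbf w_1,\mathbf w_2,-\mathbf w_3)$ has the same $\tau$ and $G_0$.

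For (a), take $\alpha=C\eta$ and note that $\varepsilon\le\eta$. By (17), $Z$ varies by $O(\eta/\delta)$ over a period. Integrating (20) over a period and using (16) gives
$$Z=\eta\big(\sqrt{\sigma_{12}\sigma_{13}}\,\Theta\tau+O(\eta+\delta^{-1})\big).$$
The definition of $Z$ now yields the formula.

For (b), suppose that such a trajectory exists, and take $\alpha=c_1\min(\eta,1)$. The left side of (20) has long-time average zero. The term containing $f_0$ has average $\eta$ times a nonzero constant. All other terms on the right are $O(c_1\eta)$. This is a contradiction for small $c_1$.

For (c), sufficiency is Proposition 5.1(a). If $\eta$ stays bounded away from zero along a subsequence, then $\delta=\eta/\varepsilon\to\infty$ there, and (b) applies. ∎

**Remark:** For large $\delta$ and small $\eta$, part (a) says that the orbit is displaced along its own angular momentum if $\tau>0$, and against it if $\tau<0$. The second moments of the constellation determine the axis, and the displacement along it reveals the handedness.

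## 7 Conclusion

For beacons with a common negative CB parameter and a unique line of best fit, that line plays the role that the line through the beacons plays when there are only two. At low gain the agent finds it from almost every initial state. Stable orbits about it persist while $\mu D^3/R^2$ is small, and for the handed constellations of Section 6 this range is sharp.

Several questions remain. We have not computed numerical values for the thresholds. When $\delta>\delta_0$, convergence is proved only from compact sets on which $\mathbf n^T\Sigma\mathbf n>\sigma_2$. We have also not treated unequal CB parameters for non-collinear beacons, or constellations with $\sigma_1=\sigma_2$, such as the equilateral triangle, whose second moments do not single out a line.

## References

Cheah, H. L., Deghat, M., & Guivant, J. (2026). Bearing-only solution to the Fermat–Weber location problem for unicycle agent. arXiv:2605.22114.

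Deghat, M., Xia, L., Anderson, B. D. O., & Hong, Y. (2015). Multi-target localization and circumnavigation by a single agent using bearing measurements. *International Journal of Robust and Nonlinear Control*, 25.

Galloway, K. S., & Dey, B. (2015). Station keeping through beacon-referenced cyclic pursuit. *American Control Conference*. arXiv:1503.03388.

Galloway, K. S., & Dey, B. (2018a). Collective motion under beacon-referenced cyclic pursuit. *Automatica*, 91. arXiv:1702.05116.

Galloway, K. S., & Dey, B. (2018b). Beacon-referenced mutual pursuit in three dimensions. *American Control Conference*. arXiv:1709.10237.

Galloway, K. S., & Dey, B. (2019). Beacon-referenced pursuit for collective motions in three dimensions. arXiv:1911.02895.

Galloway, K. S., Justh, E. W., & Krishnaprasad, P. S. (2010). Cyclic pursuit in three dimensions. *IEEE Conference on Decision and Control*.

Justh, E. W., & Krishnaprasad, P. S. (2005). Natural frames and interacting particles in three dimensions. *IEEE Conference on Decision and Control*.

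Malisoff, M., & Mazenc, F. (2009). *Constructions of Strict Lyapunov Functions*. Springer.

Oja, E. (1982). A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15.

Pearson, K. (1901). On lines and planes of closest fit to systems of points in space. *Philosophical Magazine*, 2.

Smith, R. A. (1986). Massera's convergence theorem for periodic nonlinear differential equations. *Journal of Mathematical Analysis and Applications*, 120.

Trinh, M. H., Lee, B. H., & Ahn, H. S. (2015). The Fermat–Weber location problem in single integrator dynamics using only local bearing angles. *Automatica*, 59.

Tucker, V. A. (2000). The deep fovea, sideways vision and spiral flight paths in raptors. *Journal of Experimental Biology*, 203.

## Appendix A: Supporting Calculations

### A.1 Derivation of the shape dynamics (5)–(7)

Let $h=\varepsilon/\rho$, and let $\boldsymbol\beta_j^\perp$ be the projection of $\boldsymbol\beta_j$ onto $\mathbf q^\perp$. The vector $\mathbf e_j=(\mathbf q-h\boldsymbol\beta_j)/|\mathbf q-h\boldsymbol\beta_j|$ is smooth in $(\mathbf q,h)$ for $|h|\le\frac12$, and
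$$\mathbf e_j=\mathbf q-h\boldsymbol\beta_j^\perp-h^2\Big((\boldsymbol\beta_j\cdot\mathbf q)\boldsymbol\beta_j^\perp+\tfrac12|\boldsymbol\beta_j^\perp|^2\mathbf q\Big)+\mathcal O(h^3).$$
Using $\sum_j\lambda_j\boldsymbol\beta_j=0$, we find
$$\mathbf g=\mathbf q+\mathcal O(h^2),\qquad B=\mathcal O(h^2),\qquad B\mathbf q=\mathcal O(h^3),\qquad B\mathbf g=\mathcal O(h^3),$$
$$\mathbf g\cdot\mathbf n=-h^2v+h^3\tilde{\mathbf g}(\mathbf q)\cdot\mathbf n+\mathcal O(h^4),\qquad \mathbf n^TB\mathbf m=h^2u+2h^3T+\mathcal O(h^4).$$
Here $\tilde{\mathbf g}$ is the coefficient of $h^3$ in $\mathbf g$. It is even because $\mathbf g$ changes sign under $(\mathbf q,h)\mapsto(-\mathbf q,-h)$.

The first-order term of $V-\rho$ also vanishes. Hence $V=\rho+\mathcal O(\varepsilon^2)$ and
$$\mathbf x^T(\nabla^2V)\mathbf x=s^2/\rho+\mathcal O(\varepsilon^2)=(1-p^2)/V+\mathcal O(\varepsilon^2).$$
Since $\mathbf g=\nabla V$, equation (4) gives $\dot V=p$ and
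$$\dot p=\mathbf x^T(\nabla^2V)\mathbf x-(1+\omega)(|\mathbf g|^2-p^2)-k\,\mathbf g^TB\mathbf x+\omega\,\mathbf x^TB\mathbf x .$$
Substituting the estimates above yields (5).

Next, $\dot{\mathbf q}=s\mathbf m/\rho$ and $s\,\dot{\mathbf m}\cdot\mathbf n=\mathbf F\cdot\mathbf n$. These give (6) with
$$\kappa=\frac\rho{s^2}\,\mathbf F\cdot\mathbf n=-\frac{\rho}{s^2}\Big((1+\omega)\,\mathbf g\cdot\mathbf n+ks\,\mathbf n^TB\mathbf m+k\bar x\,\mathbf n^TB\mathbf q\Big).$$
Since $k\bar x=\omega+\mathcal O(\delta)$ and $\varepsilon^4\le\varepsilon\eta$, this is (7).

### A.2 Proof of Lemma 4.1

Let $\Pi=V-1-\log V$, so that $\Pi_V=1-1/V$. On $V\ge m_0/k$ we have
$$|\Pi_V|\le k/m_0,\qquad \Pi_{VV}\le(k/m_0)^2,\qquad \Pi_V^2\le2(k/m_0)^2\,\Pi .$$
The last bound follows by integrating $2\Pi_V\Pi_{VV}$ from $1$ to $V$. Together with $p^2\le-\log(1-p^2)$, it gives $|p\Pi_V|/k\le E/m_0^2$. So for $\gamma\le m_0^2/2$, the function $E_1=E+\gamma p\Pi_V/k$ lies between $E/2$ and $3E/2$.

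From (5),
$$k\dot E=-(1+\xi_2)\omega^2+\frac{\xi_1\omega}V,\qquad \frac d{dt}(p\Pi_V)\le\frac{2\omega^2}{m_0^2}-\Pi_V^2+|\Pi_V|\Big(\frac{\bar\xi}V+\frac32|\omega|\Big).$$
For small $\gamma$, depending only on $m_0$, Young's inequality gives
$$kV^2\dot E_1\le-c\big(V^2\omega^2+(V-1)^2\big)+C\bar\xi^2 .$$
The right side is at most $-\bar\xi^2$ except where $|V-1|+|\omega|\le C\bar\xi$, and there $E_1\le C\bar\xi^2$. This proves the bound on $E(t)$.

It follows that $V$ is bounded, so $E\le C\bar\xi^2$ eventually. From then on $|V-1|+|p|\le C\bar\xi$, and
$$\dot\omega=k(1-p^2)\big(-(1+\xi_2)\omega+O(\bar\xi)\big).$$
Hence $|\omega|\le C\bar\xi$ eventually. If $E(0)=0$, then $\omega(0)=0$ and both bounds hold from the start. ∎

### A.3 The case $\sigma_2=\sigma_3$ in Section 5.1

We show that the trajectories satisfying (8) with $\mathbf n$ confined near the great circle $\mathbf n\cdot\mathbf w_1=0$ form a null set.

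As coordinates for the frame, use $n_1=\mathbf n\cdot\mathbf w_1$, the azimuth $\psi$ of $\mathbf n$ about $\mathbf w_1$ lifted to $\mathbb R$, and the angle $\phi$ defined by
$$(\mathbf q\cdot\mathbf w_1,\ \mathbf m\cdot\mathbf w_1)=\sqrt{1-n_1^2}\,(\sin\phi,\cos\phi).$$
Then $(u,v)=\sigma_{12}n_1\sqrt{1-n_1^2}\,(\cos\phi,\sin\phi)$. By (6), $n_1'=-\kappa\sqrt{1-n_1^2}\cos\phi$, while $\phi'-1$ and $\psi'$ equal $\kappa$ times smooth functions of $(n_1,\phi)$.

On the convex slab $|(V-1,\omega,n_1)|\le\alpha$, $\psi\in\mathbb R$, we therefore have (12) together with
$$\frac{dn_1}{d\phi}=\delta\big(A_1(\phi)n_1+d_3\big),\qquad\frac{d\psi}{d\phi}=\delta\big(A_2(\phi)n_1+d_4\big).$$
Here $A_1=\sigma_{12}\cos\phi\,(\cos\phi-k^{-1}\sin\phi)$, the function $A_2$ is bounded, and each $d_i$ has Lipschitz constant at most $C(\alpha+\zeta+\delta)$.

Since $A_1$ has mean $\sigma_{12}/2$, there is a bounded periodic function $A_3$ with $dA_3/d\phi=\sigma_{12}-2A_1$. For the difference $\Delta$ of two solutions in the slab, set
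$$Q=(\delta^{-1}+A_3)(\Delta n_1)^2-\gamma\delta^{-1}(\Delta\psi)^2 .$$
Then
$$\frac d{d\phi}(Q-P)\ge c\big((\Delta n_1)^2+(\Delta V)^2+(\Delta\omega)^2\big)-C\gamma|\Delta n_1||\Delta\psi|-C(\alpha+\zeta+\delta)|\Delta|^2 .$$

Wherever $Q-P>0$, we have $\gamma(\Delta\psi)^2\le2(\Delta n_1)^2$. Choose first $\gamma$ small, and then $\alpha$, $\delta_0$ and $\eta$ small. The right side is then at least $c|\Delta|^2$ wherever $Q-P>0$. A positive value of $Q-P$ would therefore grow without bound, whereas $Q-P\le8\alpha^2/\delta$ in the slab.

So each line in the $n_1$ direction contains at most one state whose solution remains in the slab. Fubini's theorem completes the argument as in Section 5.1. ∎
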